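\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\ep{\varepsilon}
\def\phi{\varphi}
\def\la{\langle}
\def\ra{\rangle}
\def\dist{{\rm dist}}
\def\osc{{\rm osc}}
\def\vol{{\rm vol}}

\begin{document}

\title[Discrete approximation of projections]{Optimal discrete approximation of all \\
one-dimensional projections \\ in Zolotarev distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well $n$ atoms with freely chosen positive weights can reproduce all
one-dimensional projections of a distribution on $\R^d$, $d \geq 2$, in the Zolotarev
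distance of integer order $p$. For log-concave densities, and for H\"older densities of
order $s>1/2$ on a cube, the optimal error has order $n^{-1/2-p/d}$ (up to a logarithmic
factor if $p=1$). This is the limit imposed by the quantitative Cram\'er-Wold theorem of
Bobkov and G\"otze. For $s<1/2$, the worst-case error has the larger order
$n^{-1/2-(p+s-1/2)/d}$.
\end{abstract}

\maketitle

\section{{\bf Introduction}}

\noindent
Given a probability measure $\mu$ on $\R^d$, $d \geq 2$, and a unit vector $\theta$, let
$\mu_\theta$ be the distribution of $\la x,\theta\ra$ under $\mu$. By the Cram\'er-Wold
theorem \cite{C-W}, to approximate $\mu$ weakly is the same as to approximate every
$\mu_\theta$. Approximating a single projection by a discrete measure is a classical
matter. We ask what accuracy is possible when the same $n$ atoms in $\R^d$ have to serve
all directions at once.

The accuracy will be measured by the Zolotarev distance of an integer order $p \geq 1$,
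$$
\zeta_p(\mu,\nu) = \sup \Big|\int u\,d(\mu-\nu)\Big|,
$$
where $u$ runs over the smooth functions all of whose partial derivatives of order $p$
lie in $[-1,1]$, cf.\ \cite{Zo}. On the line, $\zeta_1$ is the Kantorovich distance. Put
$$
\bar\zeta_p(\mu,\nu) = \sup_{|\theta|=1} \zeta_p(\mu_\theta,\nu_\theta), \qquad
e_n(\mu) = \inf_\nu\, \bar\zeta_p(\mu,\nu),
$$
with the infimum over all probability measures $\nu$ supported on at most $n$ points.
For $p=1$, this is the quantization error of $\mu$ (cf.\ \cite{G-L}) in the max-sliced
Kantorovich, or Wasserstein, distance. A restriction on $e_n(\mu)$ comes from the
following result of Bobkov and G\"otze \cite{B-G1}, \cite{B-G2}.

\begin{theorem}[Bobkov and G\"otze]\label{BG}
For probability measures $\mu$, $\nu$ on the unit ball of $\R^d$,
\begin{equation}\label{bg}
\zeta_p(\mu,\nu) \leq C_{d,p}\ \bar\zeta_p(\mu,\nu)^{\frac{2p}{2p+d}}.
\end{equation}
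\end{theorem}

If $\mu$ has a density and $\nu$ has $n$ atoms, the left-hand side of \eqref{bg} is at
least of order $n^{-p/d}$. Hence $\bar\zeta_p(\mu,\nu)$ is at least of order
\begin{equation}\label{cw}
n^{-\frac12-\frac pd}.
\end{equation}

The standard constructions do not reach this rate. Bobkov and G\"otze tested their
inequality with $p=1$ on independent samples, for which the error is of order $n^{-1/2}$
(\cite{B-G1}, \cite{Boe}). Stratified sampling and discrepancy methods, developed by
Bourgain and Lindenstrauss \cite{B-L}, Matou\v sek \cite{M1}, \cite{M2} and Siegel
\cite{Si}, lead to the rate
\begin{equation}\label{disc}
n^{-\frac12-\frac{p-1/2}{d}}.
\end{equation}
For $p=1$ this is the half-space discrepancy of $n$ points in a cube. By a theorem of
Alexander \cite{A}, it cannot be reduced even in the mean square over half-spaces.
Lattices behave much better when the error is averaged over directions in $L^1$, as was
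shown by Beck and Chen \cite{B-C} and by Chen and Travaglini \cite{C-T}. But their error
in the worst direction is at least of order $n^{-p/d}$.

We show that for regular densities the true order is \eqref{cw}.

\begin{theorem}\label{logc}
Let $\mu$ be a probability measure on $\R^d$, $d \geq 2$, with a log-concave density.
If $p \geq 2$, then for all sufficiently large $n$,
\begin{equation}\label{main}
c\,n^{-\frac12-\frac pd} \, \leq \, e_n(\mu) \, \leq \, C\,n^{-\frac12-\frac pd},
\end{equation}
where $c,C>0$ depend on $\mu$ and $p$. If $p=1$, the same holds with an additional
factor $(\log n)^{5/2}$ in the upper bound.
\end{theorem}

Besides Gaussian measures, this covers the uniform distribution on any convex body,
whose density is discontinuous. Some regularity is nevertheless needed, and on the
H\"older scale the threshold can be located exactly. For $0<s\leq 1$ and $b>0$, let
${\mathfrak H}_s(b)$ be the class of probability measures on $[0,1]^d$ whose densities
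satisfy $|f(x)-f(y)| \leq b\,|x-y|^s$ on this cube.

\begin{theorem}\label{hold}
Let $d \geq 2$, $p \geq 1$, and let $n$ be sufficiently large.

\smallskip
$a)$ If $s>1/2$, the conclusions of Theorem \ref{logc} hold for every $\mu$ in
${\mathfrak H}_s(b)$.

\smallskip
$b)$ If $0<s<1/2$, then every $\mu$ in ${\mathfrak H}_s(b)$ satisfies
\begin{equation}\label{rough}
e_n(\mu) \leq C\,n^{-\frac12-\frac{p+s-1/2}{d}}, \qquad C = C(d,p,s,b).
\end{equation}
There is a single $\mu \in {\mathfrak H}_s(b)$ for which the reverse inequality, with
another positive constant, holds for all $n$.

\smallskip
$c)$ The supremum of $e_n(\mu)$ over all probability measures on $[0,1]^d$ has the order
\eqref{disc}, within factors depending on $d$ and $p$.
\end{theorem}

By $b)$ and Proposition \ref{low} below, $e_n(\mu) = n^{-1/2-p/d+o(1)}$ in the critical
case $s=1/2$. There is no such transition in ordinary quantization, where all bounded
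densities on a cube have the same rate \cite{G-L}. The upper bound in $c)$ is obtained
by the known method behind \eqref{disc}. Related lower bounds for neural networks, in
$L^2$ and with a logarithmic loss, are discussed in \cite{Si}.

As a by-product, \eqref{bg} can be reversed along discrete approximations of a fixed
measure.

\begin{corollary}\label{cor}
Let $d \geq 2$, $p \geq 2$, and let $\mu$ have a log-concave density supported on the
unit ball. There are probability measures $\nu_n$ on this ball with at most $n$ atoms
such that $\bar\zeta_p(\mu,\nu_n) \to 0$ and, with some $c>0$,
$$
\zeta_p(\mu,\nu_n) \geq c\ \bar\zeta_p(\mu,\nu_n)^{\frac{2p}{2p+d}}
\quad \text{for all large } n.
$$
\end{corollary}

For $p=1$, the optimality of the exponent in \eqref{bg} was proved by Niles-Weed and
Shkrob \cite{NW-S}, and in another way by Zighem \cite{Zi}, using specially designed
non-atomic measures.

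Let us describe the construction. A lattice makes a large error only on the half-spaces
whose normal is close to the direction of a short dual vector. In the distance
$\zeta_p(\mu_\theta,\nu_\theta)$ one integrates over parallel half-spaces, so that all of
them may be bad together. We therefore use projective images of lattices. In the lattice
coordinates, a parallel family of hyperplanes becomes a rotating family, which leaves
every bad direction quickly. When $d \geq 3$, we also cut the space into blocks and rotate
the lattices so that each $\theta$ is bad for few blocks only. These two steps have
counterparts in the examples just mentioned. Oscillations along a fan of hyperplanes are
used in \cite{Zi}. Differently oriented pieces, of the size which our blocks have at the
coarsest level, are used in \cite{NW-S}. For a discrete measure, all dual vectors have to
be controlled simultaneously. This is done by a Diophantine choice of the lattice and a
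selection of the rotations. Finally, independent local shifts of the lattices bring the
required smoothness down to $s>1/2$.

The weights of our atoms are not equal. We do not know the optimal rate for equal
weights, nor whether a logarithmic factor is needed for $p=1$. The dependence of the
constants on the dimension is not tracked.

\vskip2mm
{\sl Contents}:

\vskip2mm
1. Introduction.

2. Projections of signed measures.

3. Random cubatures.

4. Rotated lattices.

5. Projective lattice rules.

6. Spline densities.

7. Reduction to spline densities.

8. Rough densities.

9. Proof of Theorems 1.2 and 1.3.

\section{{\bf Projections of Signed Measures}}

\noindent
From now on $d \geq 2$ and $p \geq 1$ are fixed. The letters $C,c$ denote positive
constants which depend only on $d$ and $p$, unless indicated otherwise. We write
$$
\gamma = p+\frac d2, \qquad
L(t) = \begin{cases} 1, & p \geq 2, \\ (\log 2t)^{5/2}, & p=1, \end{cases}
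\qquad (t \geq 1),
$$
and $\widehat g(\xi) = \int e^{-2\pi i\la \xi,x\ra} g(x)\,dx$.

For a signed measure $\lambda$ on $\R^d$ with finite $p$-th absolute moment, put
$$
\|\lambda\|_\theta = \sup_{|v^{(p)}| \leq 1} \Big|\int v(\la x,\theta\ra)\,d\lambda(x)\Big|,
\qquad \|\lambda\| = \sup_{|\theta|=1} \|\lambda\|_\theta,
$$
so that $\bar\zeta_p(\mu,\nu) = \|\mu-\nu\|$. Call $\lambda$ {\sl balanced} if it
annihilates all polynomials of degree at most $p-1$. Let $D$ be the dimension of the
space of these polynomials.

A {\sl cubature} for a finite positive measure $\sigma$ is a positive measure $\nu$,
concentrated on finitely many points of the support of $\sigma$, such that $\sigma-\nu$
is balanced. Its {\sl error} is $\|\sigma-\nu\|$. A sum of cubatures is a cubature for
the sum of the measures, and a cubature for a probability measure has mass one.

For a compactly supported $\lambda$, define
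$$
F_\lambda(\theta,t) = \int v_0(\la x,\theta\ra - t)\,d\lambda(x), \qquad
v_0(t) = \frac{t^{p-1}}{(p-1)!}\,1_{\{t>0\}},
$$
and let $\Pi(\theta,t)$ be the hyperplane $\la x,\theta\ra = t$.

\begin{lemma}\label{F}
Let $\lambda$ be balanced and supported on a compact convex set $Q$ of diameter $h$.
Then $F_\lambda(\theta,t) = 0$ unless $\Pi(\theta,t)$ meets $Q$. Moreover,
$|F_\lambda| \leq h^{p-1}\|\lambda\|_{\rm TV}$ and
$$
\|\lambda\|_\theta = \int_{-\infty}^\infty |F_\lambda(\theta,t)|\,dt
\leq h^p\,\|\lambda\|_{\rm TV}.
$$
\end{lemma}

Indeed, if $\Pi(\theta,t)$ misses $Q$, then $v_0(\la x,\theta\ra - t)$ is a polynomial of
degree at most $p-1$ on $Q$. Otherwise it is bounded on $Q$ by $h^{p-1}$. Finally, by
Taylor's formula,
$\int v(\la x,\theta\ra)\,d\lambda = \int v^{(p)}(t)F_\lambda(\theta,t)\,dt$.

The lower bound \eqref{cw} needs no restriction on the supports. The following proof is
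a version of the Fourier argument of \cite{B-G2}.

\begin{proposition}\label{low}
Let a probability measure $\mu$ have a finite $p$-th moment and a non-zero absolutely
continuous component. For every probability measure $\nu$ supported on at most $n$ points,
$$
\zeta_p(\mu,\nu) \geq c_\mu\,n^{-p/d}, \qquad
\bar\zeta_p(\mu,\nu) \geq c_\mu\,n^{-\gamma/d}.
$$
\end{proposition}

\begin{proof}
There is a bounded set $A$ of positive volume on which $\mu$ dominates a positive
multiple of the Lebesgue measure. Fix a smooth compactly supported $g \geq 0$ whose
integer translates sum to 1. Let $u$ be the sum of those functions $g(Nx-z)$,
$z \in \Z^d$, whose supports meet $A$ and contain no atom of $\nu$. Then $u \geq 0$, and
$u=1$ on $A$ outside a set of volume at most $CnN^{-d}$. Taking $N = C_\mu n^{1/d}$ with
a large constant, we get
$$
\int u\,d(\mu-\nu) = \int u\,d\mu \geq c_\mu.
$$
The partial derivatives of $u$ of order $j \leq p+d$ are bounded by $C_\mu N^j$, both
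uniformly and in $L^2$. This gives the first claim.

Testing on sines and cosines shows that the Fourier transform of $\mu-\nu$ is bounded by
$C|\xi|^p\,\|\mu-\nu\|$. Therefore
$$
c_\mu \, \leq \, C\,\|\mu-\nu\| \int |\xi|^p\,|\widehat u(\xi)|\,d\xi
\, \leq \, C_\mu N^\gamma\,\|\mu-\nu\|.
$$
In the last step we applied Cauchy's inequality together with the bound
$\int (1+|\xi|/N)^{2p+2d}\,|\widehat u(\xi)|^2\,d\xi \leq C_\mu$.
\end{proof}

\section{{\bf Random Cubatures}}

\noindent
Here we derive the rate \eqref{disc} by stratified sampling with matched moments, a
method going back to \cite{B-L}. Both lemmas will be used again later.

\begin{lemma}\label{choq}
Every finite positive measure $\sigma$ with compact support has a random cubature
$\kappa$ with at most $D$ atoms such that $\E\kappa = \sigma$.
\end{lemma}

\begin{proof}
The positive measures $\kappa$ on the support of $\sigma$ for which $\kappa-\sigma$ is
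balanced form a convex, weakly compact, metrizable set. By Choquet's theorem \cite{P},
$\sigma$ is the barycenter of a probability measure on its extreme points. If $\kappa$
charges $D+1$ disjoint sets, some non-trivial linear combination of its restrictions to
these sets is balanced, and then $\kappa$ is not extreme. So every extreme point is
supported on at most $D$ points.
\end{proof}

\begin{lemma}\label{mcd}
Let $0<h\leq 1$, and let $\lambda$ be a sum of at most $Ch^{-d}$ independent random
balanced measures on $[0,1]^d$. Suppose that each of them has total variation at most
$Ch^d$ and support of diameter at most $Ch$. Then, with positive probability,
$$
\|\lambda\| \leq \sup_{|\theta|=1} \E\,\|\lambda\|_\theta + C' h^\gamma \sqrt{\log(2/h)}.
$$
\end{lemma}

\begin{proof}
By Lemma \ref{F}, a change of one summand changes $\|\lambda\|_\theta$ by at most
$Ch^{d+p}$. The bounded differences inequality \cite{B-L-M} gives
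$$
\P\big\{\|\lambda\|_\theta \geq \E\,\|\lambda\|_\theta + a h^\gamma\big\} \leq e^{-ca^2},
\qquad a>0.
$$
For $x \in [0,1]^d$, the map $\theta \to v_0(\la x,\theta\ra - \cdot)$ is $C$-Lipschitz
from the sphere to $L^1(-\sqrt d,\sqrt d)$. Since $\|\lambda\|_{\rm TV} \leq C$, the
function $\|\lambda\|_\theta$ is $C$-Lipschitz as well. Now take the union bound over an
$h^\gamma$-net of the sphere with at most $(2/h)^C$ points.
\end{proof}

\begin{proposition}\label{gen}
For any integer $N \geq 1$, a finite positive measure $\sigma$ on $[0,1]^d$ has a cubature
with at most $CN^d$ atoms and error at most $C\sigma(\R^d)\,N^{\frac12-\gamma}$.
\end{proposition}

\begin{proof}
Let $\sigma$ have mass one, and put $h=1/N$. Cut $[0,1]^d$ into $N^d$ cubes $Q$ of side
$h$, and write the restriction of $\sigma$ to $Q$ as a sum of
$\lceil N^d\sigma(Q)\rceil$ equal measures. We obtain at most $2N^d$ measures $\sigma_i$,
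each of mass at most $h^d$. Let $\kappa_i$ be independent random cubatures for them from
Lemma \ref{choq}, and let $\lambda = \sum_i (\kappa_i-\sigma_i)$. By Lemma \ref{F} and
independence,
$$
\big(\E\,\|\lambda\|_\theta\big)^2 \, \leq \,
C\sum_i \int \E\,F_{\kappa_i-\sigma_i}(\theta,t)^2\,dt \, \leq \,
Ch^{-d}\,h^{2(d+p-1)}\,h \, = \, Ch^{2\gamma-1}.
$$
The claim follows from Lemma \ref{mcd}.
\end{proof}

\section{{\bf Rotated Lattices}}

\noindent
We write vectors in $\R^d$ as $m = (m_1,m')$ with $m' \in \R^{d-1}$. There exists a badly
approximable vector $\beta \in \R^{d-1}$, that is, one for which
$|k\beta - z| \geq c\,|k|^{-1/(d-1)}$ for all integers $k \neq 0$ and all
$z \in \Z^{d-1}$ (\cite{Schm}, Chapter II). Consider the lattice of covolume one
$$
\Gamma = \{(k,\,z-k\beta): \ k \in \Z, \ z \in \Z^{d-1}\}.
$$
Its non-zero points satisfy
\begin{equation}\label{dio}
|m| \geq 1, \qquad |m'| \geq c\,|m|^{-1/(d-1)}.
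\end{equation}
Divide them into the classes
$$
\Gamma(M,u) = \{m \in \Gamma: \ M \leq |m| < 2M, \ u \leq |m'| < 2u\},
$$
where $M = 1,2,4,\dots$ and $u = 2^i$, $i \in \Z$. By \eqref{dio}, a non-empty class has
$u \geq cM^{-1/(d-1)}$, and the components $m'$ of its points are
$cM^{-1/(d-1)}$-separated. Hence
\begin{equation}\label{count}
\#\,\Gamma(M,u) \leq CMu^{d-1}.
\end{equation}

Call $m'/|m'| \in S^{d-2}$ the {\sl direction} of $m$. By a cap we mean a ball in
$S^{d-2}$ for the Euclidean distance. Orthogonal maps of $\R^{d-1}$ will act on $\R^d$
leaving the first coordinate unchanged.

\begin{lemma}\label{rot}
Let $\ell \geq 1$, and let $J \leq 2^d\ell^{d-2}$ be a positive integer. There are
$O_1,\dots,O_J \in O(d-1)$ with the following property. For all $M,u$ and every cap of
radius $1/(\ell u)$, the number of pairs $(j,m)$ such that $m \in \Gamma(M,u)$ and the
direction of $O_jm$ lies in the cap is at most $CMu\log(2M)$.
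\end{lemma}

The bound contains no logarithm of $\ell$. This is what allows us to obtain the exact
order in \eqref{main}.

\begin{proof}
A cap of radius $2/(\ell u)$ contains the directions of at most $B = CMu$ points of
$\Gamma(M,u)$. For $u \leq 1$ this follows from \eqref{count}. For $u>1$, these points
are 1-separated and lie in a box with sides $CM, Cu, C,\dots,C$.

Take $2J$ independent Haar distributed maps $O_j$. For a fixed cap of radius
$2/(\ell u)$, let $\xi_j$ count the $m \in \Gamma(M,u)$ for which the direction of $O_jm$
lies in the cap. Then $0 \leq \xi_j \leq B$ and, by \eqref{count},
$$
\sum_j \E\,\xi_j \leq CJ\,Mu^{d-1}(\ell u)^{-(d-2)} \leq CB.
$$
Since $e^t \leq 1+2t$ on $[0,1]$, we get $\E\exp(\sum_j \xi_j/B) \leq C$. Thus, for $K>0$,
\begin{equation}\label{tail}
\P\Big\{\sum_j \xi_j > KB\log(2M)\Big\} \leq C\,(2M)^{-K}.
\end{equation}

Say that an index $j$ is bad if, for some $M,u$ and some $m \in \Gamma(M,u)$, the cap of
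radius $2/(\ell u)$ around the direction of $O_jm$ has
$\sum_{i \neq j} \xi_i > KB\log(2M)$. Condition on $O_j$ and apply \eqref{tail}. The
probability that $j$ is bad is then seen to be at most
$C\sum_M M^d(2M)^{-K}$, which is less than $1/2$ for a large $K = K(d)$. Hence some
realization has at least $J$ good indices, and we keep $J$ of them.

If a cap of radius $1/(\ell u)$ contains the direction of $O_jm$ for a retained $j$ and
some $m \in \Gamma(M,u)$, it lies in the cap of double radius around this direction. So
it accounts for at most $B + KB\log(2M)$ pairs.
\end{proof}

Next we estimate the time which a rotating line spends near the points of these lattices.
Let $0<c_0<C_0$ be constants depending on $d$ and $p$. For $\theta' \in \R^{d-1}$, put
\begin{equation}\label{omega}
\omega(\tau) = (-\tau,\theta'), \qquad
I = \{\tau \in \R: \ c_0 \leq |\omega(\tau)| \leq C_0\}.
\end{equation}

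\begin{lemma}\label{pencil}
For the maps from Lemma \ref{rot}, all $\theta'$ and all $M = 1,2,4,\dots$,
$$
\sum_{j=1}^J\ \sum_{m \in \Gamma,\ M \leq |m| < 2M}\ \int_I
\big(1+\ell\,\dist(O_jm,\R\omega(\tau))\big)^{-d}\,d\tau \, \leq \,
C\,\frac{M\log(2M)}{\ell}.
$$
\end{lemma}

\begin{proof}
Fix $w \geq 1$, and let $I_{j,m}$ be the set of $\tau \in I$ for which
\begin{equation}\label{near}
O_jm = a\,\omega(\tau) + \eta \quad \text{with some } a \in \R, \ |\eta| \leq w/\ell.
\end{equation}
It suffices to show that
\begin{equation}\label{sumI}
\sum_{j,m} |I_{j,m}| \leq Cw^{d-1}\,\frac{M\log(2M)}{\ell},
\end{equation}
since one may then multiply by $w^{-d}$ and sum over $w = 1,2,4,\dots$

By \eqref{count}, the classes with $u \leq 2w/\ell$ contain altogether at most
$CJM(w/\ell)^{d-1} \leq Cw^{d-1}M/\ell$ pairs $(j,m)$. Each pair contributes at most
$|I| \leq C$.

Let $u>2w/\ell$, $m \in \Gamma(M,u)$, and suppose that \eqref{near} holds for some
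$\tau \in I$. Then $|\eta| \leq |m'|/2$. Hence $|a|$ is comparable to $M$, and
$|a|\,|\theta'|$ is comparable to $u$. In particular, $\theta' \neq 0$, and only a bounded
number of values of $u$ can occur. The direction of $O_jm$ is within $2w/(\ell u)$ of
$\pm\theta'/|\theta'|$. These two caps are covered by $Cw^{d-2}$ caps of radius
$1/(\ell u)$. By Lemma \ref{rot}, there are at most $Cw^{d-2}Mu\log(2M)$ such pairs. For
each of them, writing $\xi = O_jm$, we obtain from \eqref{near} that
$$
|\xi_1\theta' + \tau\xi'| = |\eta_1\theta' + \tau\eta'| \leq Cw/\ell,
\qquad \tau \in I_{j,m}.
$$
As $|\xi'| \geq u$, this gives $|I_{j,m}| \leq Cw/(\ell u)$, and \eqref{sumI} follows.
\end{proof}

\section{{\bf Projective Lattice Rules}}

\noindent
Put $r = 4\gamma d+2$. Let $\phi$ be the $r$-fold convolution of the indicator of
$[0,1]^d$, that is, the tensor product B-spline of order $r$. It is a probability density
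of class $C^{r-2}$ with support $[0,r]^d$. We recall that
\begin{equation}\label{spl}
\sum_{z \in \Z^d} \phi(x-z) = 1, \qquad
\phi(x-z) = \sum_{w \in \Z^d} c_{z,w}\,\phi(2x-w),
\end{equation}
where $c_{z,w} = \prod_{i=1}^d 2^{1-r}\binom{r}{w_i-2z_i}$. Thus $c_{z,w} \geq 0$ and
$\sum_z c_{z,w} = 1$. If $c_{z,w}>0$, the support of $\phi(2x-w)$ lies in that of
$\phi(x-z)$. For a given mesh $h>0$, consider the measures
$$
d\pi_z(x) = \phi(x/h-z)\,dx,
$$
which have mass $h^d$ and supports $Q_z = h\,(z+[0,r]^d)$.

In this section we work in one {\sl block}
$x_0 + \Delta\,([1,2) \times [0,1)^{d-1})$ of side $\Delta \geq h$, and consider only
those $z$ for which $hz$ lies in the block. Put $H = \Delta/h$ and introduce the
coordinates
$$
X = \frac{x-x_0}{\Delta}, \qquad y = H\,\Phi(X), \qquad
\Phi(X) = \Big(\frac{1}{X_1},\frac{X'}{X_1}\Big).
$$
The map $\Phi$ is an involution of the half-space $X_1>0$, and
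$dy = h^{-d}X_1^{-d-1}\,dx$. The reason for this choice is the identity
\begin{equation}\label{proj}
\la x,\theta\ra - t = hX_1\,\big(\la \omega(\tau),y\ra + H\theta_1\big), \qquad
\tau = \frac{t-\la x_0,\theta\ra}{\Delta},
\end{equation}
with $\omega(\tau) = (-\tau,\theta')$. Thus the level $t$ becomes a coordinate of the
normal vector.

On the cubes $Q_z$, the point $X$ stays in the fixed box $[1,r+2] \times [0,r+1]^{d-1}$.
This has two consequences. First, if $\Pi(\theta,t)$ meets some $Q_z$, then
$|\tau| \leq C$ and, by \eqref{proj}, $|\theta_1| \leq C|\omega(\tau)|$. Since
$|\theta|=1$, we get $\tau \in I$ for suitable constants $c_0,C_0$ in \eqref{omega}.

Secondly, the image of $Q_z$ in the $y$-coordinates has diameter at most $C$ and lies in
the ball $|y| \leq CH$. On this image, the $y$-derivatives of orders $1,\dots,r$ of
$x/h = x_0/h + H\Phi(y/H)$ and of $X_1 = H/y_1$ are bounded by $C$. Hence the functions
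$$
G_z(y) = X_1^{d+p}\,\phi(x/h-z),
$$
extended by zero, satisfy
\begin{equation}\label{G}
|\widehat G_z(\eta)| \leq C\,(1+|\eta|)^{-(r-2)}, \qquad
|\nabla \widehat G_z(\eta)| \leq CH.
\end{equation}

Fix $\ell \geq 1$ and $O \in O(d-1)$, and put
$$
\ep = \ell^{-(r-2)} = \ell^{-4\gamma d}.
$$
Let $\Lambda$ be the lattice dual to $\ell O\Gamma$, and let $U_z$ be independent and
uniformly distributed on $\R^d/\Lambda$. Define
$$
\nu_z^0 = \Big(\frac h\ell\Big)^d \sum_{y \in \Lambda+U_z} X_1^{d+1}\,\phi(x/h-z)\,\delta_x,
$$
where $x$ and $X$ correspond to $y$, and only the points with $x \in Q_z$ are taken. This
positive measure has at most $C\ell^d$ atoms, and $\E\nu_z^0 = \pi_z$. We shall use the
Poisson formula
\begin{equation}\label{pois}
R_z(g) := \ell^{-d} \sum_{y \in \Lambda+U_z} g(y) - \int g(y)\,dy =
\sum_{m \in \Gamma \setminus \{0\}} e^{2\pi i\la \ell Om,U_z\ra}\ \widehat g(\ell Om).
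\end{equation}
It holds for continuous compactly supported $g$ whenever the last series converges
absolutely.

A small correction makes the moments exact without creating a bias.

\begin{lemma}\label{mom}
There are independent random cubatures $\nu_z$ for $\pi_z$, each with at most $C\ell^d$
atoms, such that $\E\nu_z = \pi_z$ and $\|\nu_z-\nu_z^0\|_{\rm TV} \leq C\ep h^d$.
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_D$ be the Bernstein basis of degree $p-1$ for a simplex containing
$[0,r]^d$. These polynomials are non-negative on $[0,r]^d$ and sum to 1. Put
$d\pi_{z,i} = P_i(x/h-z)\,d\pi_z$. The functions
$g_i(y) = P_i(x/h-z)\,X_1^{d+1}\phi(x/h-z)$ obey the first bound in \eqref{G}. So, by
\eqref{pois},
$$
\Big|\int P_i(x/h-z)\,d(\nu_z^0-\pi_z)\Big| = h^d\,|R_z(g_i)| \leq C\ep h^d.
$$
The Gram matrix of the $P_i$ with respect to $\phi$ is invertible. Hence there are unique
numbers $t_i$ for which $\nu_z^0 - \pi_z + \sum_i t_i\pi_{z,i}$ is balanced. They depend
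linearly on $\nu_z^0-\pi_z$, so that $\E t_i = 0$, and $|t_i| \leq \delta$ with
$\delta = C\ep$. Let $\kappa_{z,i}$ be random cubatures for $\pi_{z,i}$ from Lemma
\ref{choq}, independent of each other and of all shifts. Since
$\sum_i \pi_{z,i} = \pi_z$, the measure
$$
\nu_z = \frac{1}{1+\delta}\,\Big(\nu_z^0 + \sum_{i=1}^D (\delta+t_i)\,\kappa_{z,i}\Big)
$$
has all the stated properties.
\end{proof}

Given coefficients $0 \leq a_z \leq 1$ and a set $T$ of indices from the block, put
$$
\lambda_T = \sum_{z \in T} a_z(\nu_z-\pi_z), \qquad
Y_{m,T}(\eta) = \sum_{z \in T} a_z\,e^{2\pi i\la \ell Om,U_z\ra}\,\widehat G_z(\eta),
$$
$$
A_{m,T} = \sup_{\eta \in \R^d}\, (1+|\eta|)^{p+d+3}\,|Y_{m,T}(\eta)|, \qquad
\chi(t) = (1+|t|)^{-p}\,(1+\ep|t|)^{-1}.
$$

\begin{lemma}\label{loc}
If $\Pi(\theta,t)$ meets $Q_z$ for every $z \in T$, then, with $\omega = \omega(\tau)$
from \eqref{proj},
$$
|F_{\lambda_T}(\theta,t)| \leq Ch^{d+p-1} \bigg(\ep\,\#T + \ell^{-p}
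\sum_{m \in \Gamma \setminus \{0\}}
\frac{A_{m,T}\ \chi(|m|)}{(1+\ell\,\dist(Om,\R\omega))^d}\bigg).
$$
\end{lemma}

\begin{proof}
On $Q_z$ we have $|\la x,\theta\ra - t| \leq Ch$. So replacing $\nu_z$ with $\nu_z^0$
costs at most $C\ep h^{d+p-1}$ for each $z \in T$. For a function $v$ on the line, write
$$
E_z(v) = R_z\big(v(\la \omega,y\ra + H\theta_1)\,G_z(y)\big).
$$
By \eqref{proj}, $F_{\nu_z^0-\pi_z}(\theta,t) = h^{d+p-1}E_z(v_0)$. On the support of
$G_z$, the argument of $v$ belongs to a fixed interval $[-C_1,C_1]$.

Let $v^+(a)$ and $v^-(a)$ be the averages of $v_0$ over $[a,a+\ep]$ and $[a-\ep,a]$,
multiplied by a fixed smooth cut-off function equal to 1 on $[-C_1,C_1]$. On this
interval $v^- \leq v_0 \leq v^+$, and the integral of $v^+-v^-$ is at most $C\ep$. Since
$G_z \geq 0$ and $|\omega| \geq c_0$,
$$
E_z(v^-) - C\ep \, \leq \, E_z(v_0) \, \leq \, E_z(v^+) + C\ep.
$$
It is therefore enough to bound $\sum_{z \in T} a_zE_z(v)$ for $v = v^\pm$.

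These functions are continuous. Their derivatives up to order $p$ are measures of total
variation at most $C$, and the derivative of order $p+1$ has total variation at most
$C/\ep$. Hence $|\widehat v(w)| \leq C\chi(w)$. By \eqref{pois} and Fourier inversion
for $v$,
\begin{equation}\label{ser}
\sum_{z \in T} a_zE_z(v) = \sum_{m \neq 0} \int_{-\infty}^\infty
\widehat v(w)\,e^{2\pi iwH\theta_1}\,Y_{m,T}(\ell Om - w\omega)\,dw.
\end{equation}
Let $\xi = \ell Om$. As $|\omega| \leq C_0$, we have
$\chi(w) \leq C\chi(|\xi|)\,(1+|\xi-w\omega|)^{p+1}$. Also,
$\chi(|\xi|) \leq C\ell^{-p}\chi(|m|)$. So the $m$-th term in \eqref{ser} is bounded in
absolute value by
$$
C\ell^{-p}A_{m,T}\,\chi(|m|) \int_{-\infty}^\infty \frac{dw}{(1+|\xi-w\omega|)^{d+2}}
\, \leq \, \frac{C\ell^{-p}A_{m,T}\,\chi(|m|)}{(1+\dist(\xi,\R\omega))^d}.
$$
By \eqref{G}, $A_{m,\{z\}} \leq C$. The same estimate with $T = \{z\}$ thus gives the
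absolute convergence needed in \eqref{pois}.
\end{proof}

\section{{\bf Spline Densities}}

\noindent
We now put the blocks together. The factor $h^{-1/2}$ in the next statement is
responsible for the threshold $s=1/2$.

\begin{proposition}\label{key}
Let $h = 2^{-k}$ with an integer $k \geq 0$, and let $\ell = Nh \geq 1$. Suppose that
$$
\sigma = \sum_{z \in Z} a_z\pi_z, \qquad 0<a_z \leq 1, \quad Q_z \subset [0,1]^d.
$$
Then $\sigma$ has a cubature $\nu$ with at most $C\ell^d\,\#Z$ atoms such that
$$
\|\sigma-\nu\| \leq Ch^{-1/2}\,N^{-\gamma}\,L(\ell)\,\sqrt{\log(2\min(\ell,1/h))}.
$$
\end{proposition}

\begin{proof}
Rounding up, we may assume that $N$ is a power of 2. Put
$$
\Delta = \ell^{-(d-2)/d}, \qquad H = \Delta/h \leq 1/h.
$$
It suffices to prove that, whenever $H \geq 1$, one can achieve
\begin{equation}\label{goal}
\|\sigma-\nu\| \leq C\sqrt H\,N^{-\gamma}\,L(\ell)\,\sqrt{\log(2\min(\ell,H))}.
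\end{equation}
Indeed, let $H<1$. With $N$ fixed, halving $h$ multiplies $H$ by a factor between 2
and 4, and $H = N \geq 1$ when $h=1/N$. So there is a dyadic mesh $h' \in [1/N,h)$ for
which $1 \leq H \leq 4$. By \eqref{spl}, $\sigma$ has a representation of the same kind
with mesh $h'$ and at most $C(h/h')^d\,\#Z$ terms. Applied to this representation,
\eqref{goal} gives the error $CN^{-\gamma}L(\ell)$ with an admissible number of atoms.

Assume then that $H \geq 1$. Cover $[0,1)^d$ by
$J = \lceil 1/\Delta\rceil^d \leq 2^d\ell^{d-2}$ disjoint blocks of side $\Delta$. In the
$j$-th block, carry out the construction of Section 5 with the map $O_j$ from Lemma
\ref{rot}, independently of the other blocks. Let
$$
\nu = \sum_{z \in Z} a_z\nu_z, \qquad \nu-\sigma = \lambda_1+\dots+\lambda_J,
$$
where $\lambda_j$ collects the terms from the $j$-th block. By Lemma \ref{F},
$F_{\lambda_j}(\theta,t) = F_{\lambda_T}(\theta,t)$, where $T = T_j(\theta,t)$ consists of
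those $z \in Z$ from the $j$-th block for which $Q_z$ meets $\Pi(\theta,t)$. We have
$\#T \leq CH^{d-1}$, and $T$ is empty unless $\tau \in I$. Note also that
$dt = \Delta\,d\tau$ and that, by the choice of $\Delta$,
\begin{equation}\label{arith}
h^{d+p-1}\,\Delta\,H^{\frac{d-1}{2}}\,\ell^{-p-1} = \sqrt H\,N^{-\gamma}.
\end{equation}
Finally, since $\ep$ is a fixed power of $\ell$,
\begin{equation}\label{sumM}
\sum_{M = 1,2,4,\dots} \chi(M)\,M\,(\log 2M)^{3/2} \leq CL(\ell).
\end{equation}

\smallskip
{\sl Case 1: $H \leq \ell^{4\gamma}$.} We claim that the shifts in each block can be
chosen so that
\begin{equation}\label{A}
A_{m,T} \leq CH^{\frac{d-1}{2}}\sqrt{\log(2H|m|)}
\end{equation}
for all $m \neq 0$ and all sets $T = T_j(\theta,t)$.

Such a set is determined by the signs of $\la x,\theta\ra - t$ at the $O(H^d)$ vertices of
the cubes $Q_z$. So at most $(2H)^C$ different sets occur. For fixed $m,T,\eta$, the
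quantity $(1+|\eta|)^{p+d+3}\,Y_{m,T}(\eta)$ is a sum of at most $CH^{d-1}$ independent
terms with mean zero. By \eqref{G}, each term is bounded by $C(1+|\eta|)^{-1}$. Hence this
quantity is bounded by $C$ for $|\eta|>H^d$. In the ball $|\eta| \leq H^d$ it is
$(2H)^C$-Lipschitz, so there it is enough to control it on a net of $(2H)^C$ points. At
each point of the net, by Hoeffding's inequality, its modulus exceeds
$KH^{(d-1)/2}\sqrt{\log(2H|m|)}$ with probability at most $4\,(2H|m|)^{-cK^2}$. For a
large constant $K$, the sum of these probabilities over $m$, $T$ and the net is less
than 1. This proves \eqref{A}.

Insert \eqref{A} into Lemma \ref{loc}, integrate over $t$, and sum over the blocks with
the help of Lemma \ref{pencil} and \eqref{sumM}. For every $\theta$ we obtain
$$
\|\nu-\sigma\|_\theta \leq Ch^{d+p-1}\Delta\,
\Big(J\ep H^{d-1} + H^{\frac{d-1}{2}}\sqrt{\log 2H}\ \ell^{-p-1}L(\ell)\Big).
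$$
In the present case, $J\ep H^{d-1} \leq C\ell^{d-2-4\gamma} \leq C\ell^{-p-1}$ and
$\log 2H \leq C\log(2\min(\ell,H))$. Together with \eqref{arith}, this gives \eqref{goal}.

\smallskip
{\sl Case 2: $H > \ell^{4\gamma}$.} Apply Lemma \ref{loc} to the single indices
$z \in T_j(\theta,t)$, for which $A_{m,\{z\}} \leq C$. The corresponding summands of
$F_{\lambda_j}(\theta,t)$ are independent and have mean zero. Hence
$$
\E\,|F_{\lambda_j}(\theta,t)| \leq Ch^{d+p-1}H^{\frac{d-1}{2}}
\bigg(\ep + \ell^{-p} \sum_{m \neq 0}
\frac{\chi(|m|)}{(1+\ell\,\dist(O_jm,\R\omega(\tau)))^d}\bigg).
$$
Integrating and summing as before, we get
$\E\,\|\nu-\sigma\|_\theta \leq C\sqrt H\,N^{-\gamma}L(\ell)$ for all $\theta$. Since
$1/h \leq H\ell \leq H^2$, the additional term in Lemma \ref{mcd} is at most
$$
CN^{-\gamma}\ell^\gamma\sqrt{\log 2H} \, \leq \, CN^{-\gamma}H^{1/4}\sqrt{\log 2H}
\, \leq \, C\sqrt H\,N^{-\gamma}.
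$$
So some realization of $\nu$ satisfies \eqref{goal}.
\end{proof}

\section{{\bf Reduction to Spline Densities}}

\noindent
To treat H\"older and log-concave densities together, we use an averaged modulus of
continuity, in the spirit of \cite{S-P}. Put $q = 2d/(d+1)$, so that $1<q<2$, and write
$\osc_Q f = \sup_Q f - \inf_Q f$. Consider the condition
\begin{equation}\label{osc}
\Big(h^d \sum_Q\, (\osc_Q f)^q\Big)^{1/q} \leq Ah^s, \qquad h = 1,\tfrac12,\tfrac14,\dots,
\end{equation}
where $Q$ runs over the closed dyadic cubes of side $h$ in $\R^d$. In this section the
constants may also depend on $s$.

\begin{proposition}\label{up}
Let a measurable function $f \geq 0$ vanish outside $[0,1]^d$ and satisfy \eqref{osc}
with $0<s\leq 1$, $s \neq \frac12$. For every $n \geq n_0(d,p,s)$, the measure $f(x)\,dx$
has a cubature with at most $n$ atoms whose error does not exceed
$$
CA\,n^{-\gamma/d}L(n) \quad \text{if } s>\tfrac12, \qquad
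CA\,n^{-(\gamma+s-\frac12)/d} \quad \text{if } s<\tfrac12.
$$
\end{proposition}

\begin{proof}
By homogeneity, let $A=1$. We approximate $f$ from below by splines. Put
$$
Q_{k,z} = 2^{-k}(z+[0,r]^d), \qquad a_{k,z} = \inf_{Q_{k,z}} f, \qquad
f_k(x) = \sum_z a_{k,z}\,\phi(2^kx-z).
$$
Then $f_0 = 0$ and $f_k \leq f$. The oscillation over $Q_{k,z}$ is at most the sum of the
oscillations over the $r^d$ dyadic cubes of which it consists. So, by \eqref{osc} and
H\"older's inequality,
\begin{equation}\label{rem}
\int (f-f_k)\,dx \leq 2^{-kd} \sum_z \osc_{Q_{k,z}} f \leq C\,2^{-ks}.
\end{equation}
By \eqref{spl}, for $k \geq 1$,
$$
f_k(x)-f_{k-1}(x) = \sum_w b_{k,w}\,\phi(2^kx-w), \qquad
b_{k,w} = \sum_z c_{z,w}\,(a_{k,w}-a_{k-1,z}).
$$
If $c_{z,w}>0$, the difference in the last sum lies between 0 and $\osc_{Q_{k-1,z}} f$.
Hence
$$
b_{k,w} \geq 0, \qquad \sum_w b_{k,w}^q \leq C\,2^{kd-ksq}.
$$
Moreover, $b_{k,w}>0$ implies that $f>0$ on $Q_{k,w}$, so that $Q_{k,w} \subset [0,1]^d$.

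Let $Z_{k,0}$ be the set of $w$ with $0<b_{k,w} \leq 2^{-ks}$. For $j \geq 1$, let
$Z_{k,j}$ be the set of $w$ with $2^{j-1-ks}<b_{k,w} \leq 2^{j-ks}$. Then
$\#Z_{k,j} \leq C\,2^{kd-jq}$ for all $j \geq 0$. Put $\alpha = 4/(2d+3)$, and note that
$$
\alpha d<q, \qquad \alpha\gamma>1.
$$
Given $N_k \geq 2^k$, apply Proposition \ref{key}, with $2^{\alpha j}N_k$ in place of $N$,
to the part of $f_k-f_{k-1}$ indexed by $Z_{k,j}$ and divided by $2^{j-ks}$. The number of
atoms is at most $C\,2^{(\alpha d-q)j}N_k^d$. After multiplying back, the error bound
depends on $j$ through a factor of at most $C(1+j)^3\,2^{(1-\alpha\gamma)j}$. Both
expressions are summable in $j$. We thus obtain a cubature for $(f_k-f_{k-1})\,dx$ with at
most $CN_k^d$ atoms and error at most
\begin{equation}\label{level}
C\,2^{k(\frac12-s)}\,N_k^{-\gamma}\,L(\ell_k)\,\sqrt{\log(2\min(\ell_k,2^k))},
\qquad \ell_k = 2^{-k}N_k.
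\end{equation}

Now let $N$ be a power of 2, and put $\delta = |s-\frac12|/(2\gamma)$. We use these
cubatures for $1 \leq k \leq K$, and Proposition \ref{gen} for $(f-f_K)\,dx$. By
\eqref{rem}, the latter contributes at most $CN^d$ atoms and an error of at most
\begin{equation}\label{last}
C\,2^{-Ks}\,N^{\frac12-\gamma}.
\end{equation}

If $s>\frac12$, choose $N_k = 2^{-\delta k}N$ and
$K = \lfloor (\log_2 N)/(1+\delta)\rfloor$. The errors \eqref{level} sum to at most
$$
CN^{-\gamma}L(N) \sum_{k \geq 1} 2^{-\gamma\delta k}\sqrt{k+1} \, \leq \, CN^{-\gamma}L(N).
$$
Since $s/(1+\delta) \geq \frac12$, the quantity \eqref{last} is at most $CN^{-\gamma}$.

If $s<\frac12$, choose $K = \log_2 N$ and $N_k = 2^{-\delta(K-k)}N$. Then
$1 \leq \ell_k \leq 2^{K-k}$, and the errors \eqref{level} sum to at most
$$
CN^{\frac12-s-\gamma} \sum_{k \leq K} 2^{-\gamma\delta(K-k)}\,(K-k+1)^3
\, \leq \, CN^{\frac12-s-\gamma}.
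$$
The same bound holds for \eqref{last}.

In both cases the total number of atoms is at most $CN^d$. To finish, take the largest
$N$ for which $CN^d \leq n$.
\end{proof}

\section{{\bf Rough Densities}}

\noindent
For the lower bounds in Theorem \ref{hold}, we need test functions which vanish at the
atoms and are averages of functions of one linear form with small $p$-th derivatives.

Fix a smooth radial function $\psi \not\equiv 0$ with support in the open ball
$|x|<\frac12$, such that $|\psi| \leq 1$ and $\int \psi = 0$. Fourier inversion in polar
coordinates gives
\begin{equation}\label{ridge}
\psi(x) = \int_{S^{d-1}} g(\la x,\theta\ra)\,d\theta, \qquad
\widehat g(w) = c_d\,|w|^{d-1}\,\widehat\psi(w,0,\dots,0),
\end{equation}
where $d\theta$ is the uniform probability measure and $g$ is real-valued. The $d$-th
derivative of $w^j\,\widehat g(w)$ is a finite measure. Therefore
\begin{equation}\label{decay}
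|g^{(j)}(t)| \leq C_j\,(1+|t|)^{-d}, \qquad j \geq 0.
\end{equation}

For $N = 2,4,8,\dots$, let $Z_N = \{\frac12,\frac32,\dots,N-\frac12\}^d$. The functions
$\psi_{N,z}(x) = \psi(Nx-z)$, $z \in Z_N$, have disjoint supports in $[0,1]^d$. Call a set
$S \subset Z_N$ {\sl large} if $\#S \geq N^d/2$. For such a set, consider the symmetric
convex body
$$
K_S = \Big\{a \in [-1,1]^S: \ \sup_{|\theta|=1,\ t \in \R}\
\Big|\sum_{z \in S} a_z\,g^{(p)}(t-\la z,\theta\ra)\Big| \leq C_2N^{\frac{d-1}{2}}\Big\},
$$
where $C_2$ is a constant to be chosen. By \eqref{ridge}, for any probability measures
$\mu,\nu$ with finite $p$-th moments,
\begin{equation}\label{dual}
\Big|\int \sum_{z \in S} a_z\psi_{N,z}\ d(\mu-\nu)\Big| \leq
C_2N^{\gamma-\frac12}\,\|\mu-\nu\|, \qquad a \in K_S.
\end{equation}

We estimate the volume of $K_S$ through its Gaussian measure, following an idea of
Gluskin \cite{Gl}. We use Royen's correlation inequality \cite{R}: the standard Gaussian
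measure of a finite intersection of symmetric closed convex sets is at least the product
of their measures.

\begin{lemma}\label{volume}
If $C_2 = C_2(d,p)$ is large enough, then $\vol(K_S) \geq c^{\#S}$ for all $N$ and all
large $S$.
\end{lemma}

\begin{proof}
For $|t|>2\sqrt d\,N$, the inequality defining $K_S$ holds on the whole cube $[-1,1]^S$,
by \eqref{decay}. Cover the remaining pairs $(\theta,t)$ by $CN^d$ boxes
$$
\big\{(\theta_0+\xi/N,\ t_0+\tau): \ (\xi,\tau) \in [-1,1]^{d+1}\big\}, \qquad |\theta_0|=1.
$$
Let the $a_z$ be independent standard normal variables. On one box, regard
$\sum_z a_z\,g^{(p)}(t-\la z,\theta\ra)$ as a function of $(\xi,\tau)$. By \eqref{decay},
this function and its partial derivatives up to order $d+1$ have variances at most
$$
C\sum_{z \in Z_N} (1+|t_0-\la z,\theta_0\ra|)^{-2d} \leq CN^{d-1}.
$$
By the Sobolev embedding, the supremum of its absolute value over the box has expectation
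at most $CN^{(d-1)/2}$. So, for large $C_2$, this supremum is at most $C_2N^{(d-1)/2}$
with probability at least $1/2$. Each event $|a_z| \leq 1$ also has probability at least
$1/2$. By Royen's inequality, the Gaussian measure of $K_S$ is at least $2^{-CN^d}$, and
the volume is not smaller than the Gaussian measure.
\end{proof}

\begin{proposition}\label{lowrough}
For $0<s<\frac12$ and $b>0$, there are $\mu \in {\mathfrak H}_s(b)$ and
$c = c(d,p,s,b)>0$ such that
\begin{equation}\label{lr}
e_n(\mu) \geq c\,n^{-(\gamma+s-\frac12)/d}
\end{equation}
for all $n \geq 1$. For each $n$, there is also a probability measure on $[0,1]^d$ with
density at most $2$ which satisfies \eqref{lr} with $s=0$ and $c = c(d,p)$.
\end{proposition}

\begin{proof}
Let $\xi_{N,z}$ be independent and uniformly distributed on $[-1,1]$. Let $\mu$ have the
density
$$
f = 1 + \delta \sum_{N = 2,4,\dots} N^{-s} \sum_{z \in Z_N} \xi_{N,z}\,\psi_{N,z}
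$$
on $[0,1]^d$. Since $\sum_N N^{-s}\min(1,N|x-y|) \leq C_s\,|x-y|^s$, we have
$\mu \in {\mathfrak H}_s(b)$ for a small $\delta = \delta(d,s,b)>0$.

Fix $N$ and a large set $S \subset Z_N$, and put $k = \#S$. For $z \in S$,
$$
\int \psi_{N,z}\,d\mu = \delta\,\|\psi\|_2^2\,N^{-s-d}\,V_z, \qquad V_z = \xi_{N,z}+w_z,
$$
where $w_z$ depends only on the variables from the other levels. Conditionally on those
variables, the vector $V = (V_z)_{z \in S}$ has a density bounded by 1. The
Blaschke-Santal\'o inequality \cite{Schn} states that the product of the volumes of a
symmetric convex body and of its polar is largest for the Euclidean ball. With Lemma
\ref{volume}, it gives $\vol(K_S^\circ) \leq (C/k)^k$. Consequently, for $\eta>0$,
$$
\P\Big\{\max_{a \in K_S}\, \la a,V\ra \leq \eta k\Big\} \leq
(\eta k)^k\,\vol(K_S^\circ) \leq (C\eta)^k.
$$
Choose $\eta$ so that $C\eta = 1/16$. This probability is then at most $4^{-N^d}$. There
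are at most $2^{N^d}$ sets $S$, and $\sum_N 2^{-N^d}<1$. So we may fix a realization of
$\mu$ with the following property: for every $N$ and every large $S \subset Z_N$, some
$a \in K_S$ satisfies
\begin{equation}\label{corr}
\int \sum_{z \in S} a_z\psi_{N,z}\,d\mu \geq c\,\delta N^{-s}.
\end{equation}

Let $\nu$ be supported on at most $n$ points, and take the smallest $N$ with
$N^d \geq 2n$. The set $S$ of those $z$ for which the support of $\psi_{N,z}$ contains no
atom of $\nu$ is large. Comparing \eqref{corr} with \eqref{dual}, we get
$\|\mu-\nu\| \geq c\,\delta N^{\frac12-s-\gamma}$, which proves \eqref{lr}.

For the second claim, keep only this level $N$ in the definition of $f$, and take $s=0$,
$\delta=1$.
\end{proof}

\section{{\bf Proof of Theorems 1.2 and 1.3}}

\noindent
Recall that $\gamma/d = \frac12+\frac pd$, and note that
$1/q = \frac12+\frac{1}{2d}>\frac12$. The lower bounds in Theorem \ref{logc} and in
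Theorem \ref{hold} $a)$ are given by Proposition \ref{low}. Those in $b)$ and $c)$ are
given by Proposition \ref{lowrough}. Only the upper bounds remain.

\begin{proof}[Proof of Theorem \ref{logc}]
A log-concave probability density satisfies $f(x) \leq C_\mu e^{-a|x|}$ with some $a>0$.
For $i \in \Z^d$, let $f^{(i)}$ be equal to $f$ on the cube $i+[0,1)^d$ and to zero
elsewhere, and put $A_i = \sup f^{(i)} \leq C_\mu e^{-a|i|}$.

The sets $\{f^{(i)}>t\}$, $t>0$, are convex subsets of a unit cube. The boundary of each
of them meets at most $Ch^{1-d}$ dyadic cubes of side $h \leq 1$. Integrating over $t$, we
get
$$
\sum_Q \osc_Q f^{(i)} \leq CA_i\,h^{1-d}, \qquad \text{and hence} \qquad
h^d\sum_Q\, (\osc_Q f^{(i)})^q \leq CA_i^q\,h.
$$
Thus a translate of $f^{(i)}$ satisfies \eqref{osc} with $s=1/q$ and $A = CA_i$. For
$|i| \leq n^{1/d}$, apply Proposition \ref{up} with
$$
n_i = n_0 + \big\lceil n\,e^{-ad|i|/(2\gamma)}\big\rceil
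$$
atoms. These numbers sum to at most $C_\mu n$, and the errors sum to at most
$$
C_\mu\,n^{-\gamma/d}L(n) \sum_i e^{-a|i|/2} \, \leq \, C_\mu\,n^{-\gamma/d}L(n).
$$

Let $\sigma$ be the restriction of $\mu$ to the remaining cubes. We use the
Richter-Tchakaloff theorem (cf.\ \cite{B-T}): the integrals of any $k$ integrable
functions with respect to a positive measure are reproduced by a positive measure with at
most $k$ atoms in its support. Applied to the monomials of degree at most $p-1$ and to
$|x|^p$, it gives a cubature $\kappa$ for $\sigma$ with at most $D+1$ atoms and the same
$p$-th absolute moment. By Taylor's formula,
$$
\|\sigma-\kappa\| \leq \frac{2}{p!} \int |x|^p\,d\sigma(x) \leq C_\mu\,e^{-an^{1/d}/2}.
$$
Adding everything, we obtain a cubature for $\mu$ with at most $C_\mu n$ atoms and error at
most $C_\mu n^{-\gamma/d}L(n)$. Replacing $n$ with $\lfloor n/C_\mu\rfloor$ completes the
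proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hold}]
Extend the density $f$ of $\mu \in {\mathfrak H}_s(b)$ by zero. It is bounded by
$1+b\sqrt d$. On a dyadic cube of side $h$ contained in $[0,1]^d$, its oscillation is at
most $Cbh^s$. Only $Ch^{1-d}$ other dyadic cubes of side $h$ meet $[0,1]^d$. So
\eqref{osc} holds with $A = C(1+b)$ and with $\min(s,1/q)$ in place of $s$. The upper
bounds in $a)$ and $b)$ now follow from Proposition \ref{up}, and the one in $c)$ from
Proposition \ref{gen}.
\end{proof}

Finally, to obtain Corollary \ref{cor}, let $\nu_n$ be the cubatures from the proof of
Theorem \ref{logc}. Their atoms lie in the support of $\mu$, and
$\bar\zeta_p(\mu,\nu_n) \leq C_\mu n^{-\gamma/d}$. By Proposition \ref{low},
$$
\zeta_p(\mu,\nu_n) \, \geq \, c_\mu\,n^{-p/d} \, \geq \,
c_\mu'\ \bar\zeta_p(\mu,\nu_n)^{p/\gamma}, \qquad \frac p\gamma = \frac{2p}{2p+d}.
$$

\end{document}
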